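# On Learning from Biased Reservoirs: Quantitative Criteria for General Bias Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A biased reservoir allows an ordinary mining algorithm to be retrained as a stream evolves. We ask which bias functions give small regret on every stream fixed in advance. We consider data-independent samplers with non-positively correlated inclusions and non-decreasing expected size.

For an *arbitrary* bias function $f(r,t)$ and any stream length, we define a distance $\Delta$ from a class of Markov chains stopped at a memory-less time. For bounded linear losses in any dimension, regularized retraining has regret $O(\sqrt\Delta)$. On some such problem, every learner has regret or excess training loss $\Omega(\Delta^2/\log(8/\Delta))$. Both bounds hold up to sampling terms.

When the bias is a non-increasing summable function of age, we show that a single bit decides the matter. If any learner that sees only the unordered sample predicts a bit with small long-run regret, then the bias is close to a renewal law, with a polynomial bound uniform over all such functions, up to sampling terms. The same bias then supports every bounded convex Lipschitz problem and, under independent sampling, every class of bounded Littlestone dimension.

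## 1. INTRODUCTION

Reservoir sampling [19] keeps a uniform sample of a stream, and this sample grows stale as the stream evolves. Aggarwal [1] proposed that the $r$-th point be present at time $t$ with probability proportional to a *bias function* $f(r,t)$. He gave a simple sampler for exponential bias, and argued that any mining algorithm can be run on the sample as a black box. His evidence was an experiment in which each arriving point is classified from the current reservoir.

Many other bias functions are in use, including polynomial decay [9] and forward decay [10]. Hentschel, Haas and Tian [13] give samplers for general decay in order to retrain models, and identify the choice of decay function as an important unresolved question. A minimal requirement is that, however the stream evolves, retraining should do nearly as well as the best fixed model. This paper asks which bias functions meet that requirement.

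Particular cases are known. Follow-the-leader methods with uniform or discounted weights are classical [8, 14], and Li and Tewari [16] analyze the leader of an unbiased Bernoulli sample. Zapechelnyuk [21] showed that certain sliding-window dynamics fail. The closest work is that of Schneider and Vodrahalli [17], who prove that every stationary rule that is symmetric in the contents of a sliding window has constant regret. We borrow their idea of using unchanging streams to determine how a learner must behave.

Our criterion involves the inverses of *doubly hyperdominant* matrices. Their exact positivity properties are known in control theory [20] and in Hunt's potential theory [11]. Those properties do not suffice here, because regret is approximate and averaged over time. A violation matters only if a bounded stream can produce it during a substantial fraction of the steps.

For the samplers of Definition 2.1, we obtain the following results.

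- **Arbitrary bias functions.** Let $\Delta$ be the distance from the *Green matrices* of Definition 2.3. Up to sampling terms, the best simultaneous guarantee on regret and excess training loss for bounded linear problems lies between $c\Delta^2/\log(8/\Delta)$ and $C\sqrt\Delta$ (Theorems 3.1 and 4.1). The bias need not be a function of age or favor newer points. The constants do not depend on the stream length or the dimension. Under sparse independent sampling, the lower bound holds for the regret of every black-box learner.

- **One bit decides for age-based bias.** Let $f$ be a non-increasing probability law on ages, at $\ell_1$ distance $D$ from the renewal laws. With reservoir size $n$, every black-box learner has long-run regret at least $cD^{49}-Cn^{-1/4}$ for predicting a bit (Theorem 5.1). Under independent sampling, any class of Littlestone dimension $d$ admits long-run regret $C\sqrt{d(D+n^{-1/2})}$ (Theorem 3.2). The function $f$ may vary with $n$ and mix any number of time scales.

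- **Common choices.** Forward decay and log-convex decay, including exponential and polynomial decay, have $\Delta=0$. Sliding windows, linear decay, Gaussian decay and the most recent half of the history all fail, in the senses made precise in Section 6.

Section 2 gives the model, and Section 3 the upper bounds. Sections 4 and 5 prove the two lower bounds. Section 6 treats specific bias functions, and Section 7 concludes.

## 2. BIAS FUNCTIONS AND LEARNING REQUIREMENTS

The stream $z_1,\dots,z_T$ is fixed in advance. We write $\operatorname{avg}_t$ for the average over $1\le t\le T$, and $x^-=\max(-x,0)$. The letters $c,C$ denote positive absolute constants.

**DEFINITION 2.1.** *A sampler is a sequence of random sets $S(t)\subseteq S(t-1)\cup\{t\}$, independent of the data, with $S(0)=\emptyset$. Put $p(r,t)=\Pr[r\in S(t)]$ and $n_t=\sum_r p(r,t)$. We require that $0<n_1\le n_2\le\cdots$, and that for each $t$ the events $r\in S(t)$ have non-positive pairwise covariances.*

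The sampler has bias function $f$ if $p(r,t)$ is proportional to $f(r,t)$ for each $t$. Its *bias matrix* is the stochastic matrix $P(t,r)=p(r,t)/n_t$, which depends only on $f$. Its *sampling term* is

$$\nu=\operatorname{avg}_t\nu_{t-1},\qquad \nu_t=\min(1,n_t^{-1/2}),\quad \nu_0=1 .$$

Thus $\nu\approx n^{-1/2}$ if the expected size is $n$ for nearly all of the stream.

One example is the *independent sampler*, which gives each point an independent uniform key in $[0,1]$ and keeps it while the key is below $p(r,t)$. The algorithms of [1, 19] are also samplers (Section 6).

**DEFINITION 2.2.** *A learner chooses a model $h_t$ before seeing $z_t$, and incurs loss $\ell(h_t,z_t)$. Its regret against a set $K$ of models is*

$$\mathrm{Reg}=\sup_{z}\Big(\operatorname{avg}_t E\,\ell(h_t,z_t)-\inf_{h\in K}\operatorname{avg}_t\ell(h,z_t)\Big).$$

*Its long-run regret is $\limsup_{T\to\infty}\mathrm{Reg}$. It is a black box if $h_t$ is obtained by applying one fixed randomized map to the multiset $\{z_r:r\in S(t-1)\}$.*

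The *excess training loss* of $h_t$ is its mean loss on $S(t-1)$ minus the least such loss in $K$. It is zero for an empty sample. We denote its expected time average, maximized over streams, by $\mathrm{Fit}$.

In a *linear problem*, $K$ is a compact subset of a Euclidean unit ball, the data lie in that ball, and $\ell(h,z)=\langle h,z\rangle$. Bounded least squares and principal component analysis take this form after a quadratic change of features. In a *convex problem*, $K$ is a compact convex subset of the unit ball, and each $\ell(\cdot,z)$ is convex and 1-Lipschitz on the whole space.

We now define the ideal bias functions. Throughout, $0<\alpha<1$ and $\beta=1-\alpha$. Let $\mathcal W_\alpha$ be the set of stochastic $T\times T$ matrices with column sums at most $1/\beta$.

**DEFINITION 2.3.** *A Green matrix is a matrix*

$$G=\alpha(I-\beta W)^{-1}=\alpha\sum_{k\ge0}\beta^kW^k,\qquad W\in\mathcal W_\alpha .$$

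*A renewal law is a sequence $u=\alpha\sum_k\beta^kw^{*k}$, where $w$ is a probability law on $\{0,1,\dots\}$.*

Row $t$ of $G$ is the final position of a Markov chain on arrival times that starts at $t$ and halts before each step with probability $\alpha$. Exponential decay arises when each step goes back by one point.

We compare bias matrices through the answers they give to queries:

$$\|E\|=\max_{y\in[-1,1]^T}\operatorname{avg}_t|(Ey)_t|,\qquad \Delta=\inf_{G\text{ Green}}\|P-G\| .$$

We also use the larger distance $\Delta_1=\inf_G\operatorname{avg}_t\sum_r|P(t,r)-G(t,r)|$.

The *age-based case* is $p(r,t)=nf(t-r)$, where $f$ is a non-increasing probability law on $\{0,1,\dots\}$ and $1\le n\le1/f(0)$. Here we put $D(f)=\inf_u\|f-u\|_1$, over renewal laws $u$. A hat denotes a generating function.

**OBSERVATION 2.1.** *A stochastic matrix is Green if and only if it has an inverse with non-positive off-diagonal entries and non-negative column sums. In particular, suppose $u\ge0$ and $u(0)/\hat u(\zeta)=1-\sum_{j\ge1}c_j\zeta^j$, with $c_j\ge0$ and $\sum c_j\le1$. Then the bias function $u(t-r)$ has a Green matrix for every $T$.*

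PROOF. A Green matrix has inverse $(I-\beta W)/\alpha$. Conversely, take $W=(I-\alpha G^{-1})/\beta$ with $\alpha$ small. The triangular matrix $u(t-r)$ has an inverse of the stated kind, and normalizing its rows multiplies the columns of the inverse by positive numbers. □

Renewal laws satisfy the last condition. Hence $\limsup_T\Delta_1\le D(f)$ in the age-based case.

**LEMMA 2.1.** *Let $g_r$ be fixed vectors in a unit ball, and let $\bar g_S$ be their mean over $S$, with $\bar g_\emptyset=0$. Then*

$$E\Big\|\bar g_{S(t-1)}-\sum_rP(t,r)g_r\Big\|\le5\nu_{t-1}.$$

PROOF. Splitting real numbers $a_r$ into positive and negative parts gives

$$\operatorname{Var}\sum_{r\in S(t)}a_r\le2\sum_rp(r,t)a_r^2. \tag{1}$$

Apply this to each coordinate. Then $n_t^{-1}\sum_{r\in S(t)}g_r$ is within $\sqrt{2/n_t}$ of its mean in expectation. It differs from $\bar g_{S(t)}$ by at most $|1-|S(t)|/n_t|$, whose expectation is at most $n_t^{-1/2}$.

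Since $P(t,r)\le P(t-1,r)$ for $r<t$, rows $t-1$ and $t$ are at $\ell_1$ distance $2P(t,t)\le2/n_t$. Combining this with the preceding bounds at time $t-1$ proves the claim when $n_{t-1}\ge1$. Otherwise the claim is trivial. □

## 3. LEARNING FROM A NEARLY GREEN BIAS

We first extend the be-the-leader lemma of [14].

**LEMMA 3.1.** *Let $G$ be Green, let $\psi_1,\dots,\psi_T$ be real functions on a set, and let $h_t^*$ minimize $F_t=\sum_rG(t,r)\psi_r$. Then $\sum_t\psi_t(h_t^*)\le\sum_t\psi_t(h)$ for every $h$.*

PROOF. We have $\alpha\psi_t=F_t-\beta\sum_sW(t,s)F_s$. Put $m_t=\min F_t$ and $c_s=1-\beta\sum_tW(t,s)\ge0$. Then

$$\alpha\sum_t\psi_t(h_t^*)\le\sum_t\Big(m_t-\beta\sum_sW(t,s)m_s\Big)=\sum_sc_sm_s\le\sum_sc_sF_s(h)=\alpha\sum_t\psi_t(h).\quad\square$$

### 3.1 Linear and Convex Problems

**ALGORITHM 3.1.** *Return the model that minimizes the mean loss on the reservoir plus $\eta\|h\|^2/2$. For a linear problem, minimize over the convex hull of $K$, and return a random element of $K$ with that mean.*

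**THEOREM 3.1.** *For every sampler and linear problem, Algorithm 3.1 with $\eta=\sqrt{\Delta+\nu}$ satisfies*

$$\max(\mathrm{Reg},\mathrm{Fit})\le C\sqrt{\Delta+\nu}.$$

*The same holds for every convex problem, with $\Delta_1$ in place of $\Delta$.*

PROOF. We may take $K$ convex. Clearly $\mathrm{Fit}\le\eta/2$. Fix a Green matrix $G$ and apply Lemma 3.1 to $\psi_r=\ell(\cdot,z_r)+\eta\|\cdot\|^2/2$. The resulting models $h_t^*$ have regret at most $\eta/2$.

By optimality, there are subgradients $g_{t,r}$ of $\ell(\cdot,z_r)$ at $h_t^*$ with

$$\Big\langle\sum_rG(t,r)g_{t,r}+\eta h_t^*,\,h-h_t^*\Big\rangle\ge0\qquad(h\in K).$$

Let $\xi_t$ be the mean of $g_{t,r}$ over $r\in S(t-1)$, minus $\sum_rG(t,r)g_{t,r}$. Comparing the sample objective at $h_t$ and $h_t^*$ gives

$$0\ge\langle\xi_t,h_t-h_t^*\rangle+\tfrac\eta2\|h_t-h_t^*\|^2 .$$

Thus $\|h_t-h_t^*\|\le2\|\xi_t\|/\eta$. By Lemma 2.1, the regret on this stream is at most

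$$\frac\eta2+\frac2\eta\Big(5\nu+\operatorname{avg}_t\Big\|\sum_r(P-G)(t,r)\,g_{t,r}\Big\|\Big). \tag{2}$$

The last average is at most the average $\ell_1$ distance between the rows, which proves the convex case.

In the linear case $g_{t,r}=z_r$. Grothendieck's inequality (see [3]) states that $\operatorname{avg}_t\|(Ez)_t\|\le2\|E\|$ for every matrix $E$ and vectors $z_r$ in a Euclidean unit ball. Apply it to $E=P-G$ and take the infimum over $G$. □

### 3.2 Classification

Let $z_t=(X_t,Y_t)$ with $Y_t=\pm1$, and let $H$ be a class of $\pm1$-valued classifiers. The learner returns a function $h$ with values in $[-1,1]$ and predicts $+1$ with probability $(1+h(X_t))/2$. Its loss is the probability of a mistake, and regret is measured against $H$.

We use the following theorem of Alon et al. [2]. Suppose $H$ has Littlestone dimension $d\ge1$, the $\epsilon_i$ are independent uniform signs, and each point $x_i$ is determined by the preceding signs. Then

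$$E\sup_{h\in H}\sum_{i=1}^m\epsilon_ih(x_i)\le\rho:=C_0\sqrt{dm}, \tag{3}$$

where $C_0$ is absolute. The proof below builds a regularizer from (3) in the manner of [12, 18], and uses a leave-one-out argument as in [6].

**THEOREM 3.2.** *In the age-based case with the independent sampler, some black-box learner has long-run regret at most $C\sqrt{d\,(D(f)+n^{-1/2})}$ against $H$.*

PROOF. Put $\delta=D(f)+n^{-1/2}$, $m=\lceil n^2\delta\rceil$ and $\eta=\rho/m$. For finitely supported functions $v$ on the feature space, let $\sigma(v)=\sup_{h\in H}\langle h,v\rangle$, and let $e_x$ be the indicator of $x$. Define the convex function

$$U(v)=\sup E\Big[\sigma\Big(v+\sum_{i\le\tau}\epsilon_ie_{x_i}\Big)-\eta\tau\Big],$$

where the supremum is over points $x_i$ as in (3) and bounded stopping times $\tau\ge0$.

*Properties of $U$.* Split the sum into blocks of length $m$. Given that a block is begun, the expected value of $\sigma$ on its stopped sum is at most $\rho$, by (3) and optional stopping. At most $1+\tau/m$ blocks are begun. Subadditivity of $\sigma$ therefore gives

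$$\sigma\le U\le\sigma+\rho,\qquad U(v+v')\le U(v)+\sigma(v').$$

Prepending one step shows that $U(v+e_x)+U(v-e_x)-2U(v)\le2\eta$. Summing second differences, we obtain for integers $k\ge1$

$$U(v+ke_x)+U(v-ke_x)-2U(v)\le2\eta k^2. \tag{4}$$

*The learner.* Let $K=\{h:\langle h,v\rangle\le\sigma(v)\text{ for all }v\}$. This set contains $H$, and its members take values in $[-1,1]$. On $K$, the penalty

$$R(h)=\rho+\sup_v\big(\langle h,v\rangle-U(v)\big)$$

lies in $[0,\rho]$. By the Hahn–Banach theorem, $U$ has a subgradient $h[v]$ at each $v$. It belongs to $K$ and minimizes $R(h)-\langle h,v\rangle$, with value $\rho-U(v)$. The learner returns $h[V]$, where $V=\sum_{r\in S(t-1)}Y_re_{X_r}$.

*Stability.* Let $\operatorname{gap}_v(h)$ be the excess of $h$ in this minimization. Then $U(v+v')\ge U(v)+\langle h,v'\rangle-\operatorname{gap}_v(h)$. Use this in (4), for $h$ in one direction and for $h[v]$ in the other. We get

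$$\|h-h[v]\|_\infty\le2\eta k+\operatorname{gap}_v(h)/k. \tag{5}$$

Optimality also gives $\operatorname{gap}_v(h[v'])\le\langle h[v']-h[v],v'-v\rangle$. For $v\ne v'$, the choice $k=\lceil2\|v-v'\|_1\rceil$ in (5) yields

$$\|h[v']-h[v]\|_\infty\le4\eta\lceil2\|v-v'\|_1\rceil. \tag{6}$$

Let $\bar V=EV$. Conditioning on all inclusions but one and using (6),

$$E\operatorname{gap}_{\bar V}(h[V])\le E\langle h[V],V-\bar V\rangle\le8\eta\sum_rp(r,t-1)\le8\eta n .$$

Now (5) with $k=\lceil\sqrt n\rceil$ gives $E\|h[V]-h[\bar V]\|_\infty\le12\eta\sqrt n$.

*Regret.* Choose a renewal law within $\delta$ of $f$, and let $G$ be its Green matrix. Put $v_t^*=n\sum_rG(t,r)Y_re_{X_r}$. As $t\to\infty$, we have $\|v_t^*-\bar V\|_1\le n\delta+2+o(1)$, uniformly over streams.

Lemma 3.1 with $\psi_r(h)=R(h)/n-Y_rh(X_r)$ shows that the models $h[v_t^*]$ have regret at most $\rho/n$. By (6), our learner has long-run regret at most $\rho/n+C\eta n\delta\le C\sqrt{d\delta}$. □

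## 4. A LOWER BOUND FOR ARBITRARY BIAS FUNCTIONS

We now turn the distance $\Delta$ into a hard problem. The duality involved is in the spirit of Blackwell's comparison of experiments [5].

For a linear problem and a stream $z$, put

$$\phi(x)=\min_{h\in K}\langle h,x\rangle,\qquad A=\alpha I+\beta P,\qquad x=Pz,\qquad v=Az .$$

Thus $v_t$ is the reservoir mean with a little of the present mixed in. Define

$$\Gamma=\operatorname{avg}_t\phi(v_t)-\beta\operatorname{avg}_t\phi(x_t)-\alpha\,\phi(\operatorname{avg}_tz_t),\qquad \mathrm{Sub}=\operatorname{avg}_tE\big[\langle h_t,x_t\rangle-\phi(x_t)\big].$$

Every $h_t\in K$ satisfies $\alpha\langle h_t,z_t\rangle\ge\phi(v_t)-\beta\langle h_t,x_t\rangle$. Averaging this, and using Lemma 2.1, gives

$$\alpha\,\mathrm{Reg}+\beta\,\mathrm{Sub}\ge\Gamma,\qquad \mathrm{Sub}\le\mathrm{Fit}+10\nu. \tag{7}$$

It remains to make $\Gamma$ large. Let $e_\alpha=\min_{W\in\mathcal W_\alpha}\|P-WA\|$.

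**LEMMA 4.1.** *Some linear problem with at most $T+1$ models has a stream with $\Gamma\ge\beta e_\alpha/2$.*

PROOF. The norm $\|E\|$ is the maximum of $a^{\top}Eb/T$ over sign vectors $a,b$. The minimax theorem gives a distribution $(\pi_j)$ on pairs $(a^j,b^j)$ that certifies the value $e_\alpha$ for all $W$ at once. Define the unit vectors $k_t=(\sqrt{\pi_j}\,a_t^j)_j$ and $z_r=(\sqrt{\pi_j}\,b_r^j)_j$. Then

$$\operatorname{avg}_t\langle k_t,(Wv)_t-x_t\rangle\ge e_\alpha\qquad(W\in\mathcal W_\alpha). \tag{8}$$

Put $k_0=0$ and consider a transportation problem. Source $0$ has mass $\alpha$, each source $t\ge1$ has mass $\beta/T$, and each of $T$ sinks has mass $1/T$. The cost from source $i$ to sink $s$ is $\langle k_i,v_s\rangle$.

The feasible plans send $\beta W(t,s)/T$ from $t$ to $s$, for some $W\in\mathcal W_\alpha$, and source $0$ supplies the remainder. By (8), the least cost is at least $\beta e_\alpha+\beta\operatorname{avg}_t\langle k_t,x_t\rangle$.

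By linear programming duality, there are offsets $o_i$, with $o_0=0$, for which the least cost equals

$$\operatorname{avg}_s\tilde\phi(v_s)-\beta\operatorname{avg}_to_t,\qquad \tilde\phi(x)=\min_i\big(\langle k_i,x\rangle+o_i\big).$$

By complementary slackness, each source attains this minimum at some $v_s$. Applying this to $i$ and to $0$ shows that $|o_i|\le1$.

Since $\tilde\phi(x_t)\le\langle k_t,x_t\rangle+o_t$ and $\tilde\phi\le0$, the value of $\Gamma$ computed with $\tilde\phi$ is at least $\beta e_\alpha$. Finally, take the models $(k_i,o_i)/\sqrt2$ and the data $(z_r,1)/\sqrt2$. Because $P$ and $A$ are stochastic, this linear problem has exactly half that value. □

**LEMMA 4.2.** *If $\Delta>0$ and $\alpha=\Delta/8$, then $e_\alpha\ge c\Delta^2/\log(8/\Delta)$.*

PROOF. Note that $\alpha\le1/4$. Let $W$ attain $e_\alpha$, and put $E=P-WA$ and $G=\alpha(I-\beta W)^{-1}$. From $(I-\beta W)P=\alpha W+E$ we get

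$$P=GW+\sum_{k\ge0}(\beta W)^kE .$$

Since $G=\alpha I+\beta GW$, we have $\|G-GW\|\le2\alpha$.

The $k$-th term of the series has norm at most $e_\alpha$, because $\beta W$ has column sums at most 1. It also has norm at most $2\beta^k$, because the rows of $E$ have $\ell_1$ norm at most 2. Split the series at $k_0=\lceil2\alpha^{-1}\log(1/\alpha)\rceil$. Then

$$8\alpha=\Delta\le2\alpha+k_0e_\alpha+2\alpha,$$

so $e_\alpha\ge4\alpha/k_0$. □

We collect the consequences.

**THEOREM 4.1.** *For every sampler and every $T$, there is a linear problem with the following properties.*

*(a) Every learner with outputs in $K$ satisfies*

$$\max(\mathrm{Reg},\mathrm{Fit})\ge c\Delta^2/\log(8/\Delta)-C\nu .$$

*(b) If the sampler is independent, then for any $n>0$, every black-box learner with outputs in $K$ satisfies*

$$\mathrm{Reg}\ge c\Delta^2/\log(8/\Delta)-C(\nu+\kappa),\qquad \kappa=\operatorname{avg}_t\min\Big(1,\ |n_t-n|+\sum_rp(r,t)^2\Big).$$

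The first term is read as zero when $\Delta=0$. The term $\kappa$ is small under sparse sampling, that is, when at most times the expected size is $n$ and the inclusion probabilities are much smaller than $1/n$.

PROOF. Part (a) follows from (7) and the two lemmas.

For (b), let $\kappa_t$ be the $t$-th term of $\kappa$. For a finitely supported law $\mu$ on data points, let $\epsilon(\mu)$ be the learner's expected excess loss under $\mu$ when it is trained on a Poisson($n$) number of independent draws from $\mu$.

In total variation, Bernoulli($p$) and Poisson($p$) differ by at most $p^2$, and Poisson($n_t$) and Poisson($n$) differ by at most $|n_t-n|$. So on a stream drawn independently from $\mu$, the reservoir at time $t$ is within $\kappa_t$ of this training sample. The next point is independent of it. Therefore

$$\epsilon(\mu)\le\mathrm{Reg}+C(\kappa+\nu)\qquad\text{for every }\mu .$$

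On the stream of Lemma 4.1, the reservoir at time $t$ is likewise within $\kappa_t$ of a Poisson sample from the law that gives mass $P(t,r)$ to $z_r$. That law has mean $x_t$, and $\|x_{t+1}-x_t\|\le2\nu_t$. Hence $\mathrm{Sub}\le\mathrm{Reg}+C(\kappa+\nu)$, and (7) completes the proof. □

## 5. AGE-BASED BIAS AND THE PREDICTION OF ONE BIT

The problem in Theorem 4.1 may have many models. In the age-based case, two suffice. In the *bit problem*, all points have the same features, and the models are the constants $+1$ and $-1$. Every class with two distinct classifiers contains this problem.

**THEOREM 5.1.** *In the age-based case, for every sampler, every black-box learner for the bit problem has long-run regret at least $cD(f)^{49}-Cn^{-1/4}$. This remains true if the learner is also told $t$.*

We deduce this from a quantitative converse to the maximum principle.

**THEOREM 5.2.** *Let $f$ be a non-increasing probability law on $\{0,1,\dots\}$ with $D(f)>0$, and let $\alpha=D(f)/4$. There is a stationary random sequence $(y_t)_{t\in\mathbb Z}$ in $[-1/4,1/4]$ such that $x=f*y$ satisfies*

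$$\alpha y_t+\beta x_t\ge0\ \text{ for all }t,\qquad E[x_0^-]\ge cD(f)^{49}.$$

Whenever the reservoir of this stream leans towards $-1$, the present leans towards $+1$.

### 5.1 Reduction to Theorem 5.2

Fix $\gamma=n^{-1/4}/4$. Given a sequence $y$ in $[-1/4,1/4]$, draw one offset $s$ uniformly from $[-\gamma,\gamma]$, and then draw independent labels with means $y_r+s$. Let $Q_t(y)$ be the overall probability that the learner predicts $-1$ for point $t$.

**LEMMA 5.1.** *If $n_{t-1}\ge n/2$, then*

$$|Q_t(y)-Q_t(y')|\le\frac C\gamma\Big(n^{-1/2}+\Big|\sum_{r=1}^{t-1}f(t-1-r)(y_r-y'_r)\Big|\Big).$$

PROOF. Condition on $S=S(t-1)$ and let $m=|S|$. By Chebyshev's inequality, $m\ge n/4$ except with probability $16/n$. The sample reveals only $m$ and the number $Z$ of positive labels. If $Z_r$ is this count with point $r$ omitted, then

$$\frac d{ds}\Pr\nolimits_s[Z\ge k]=\frac12\sum_{r\in S}\Pr\nolimits_s[Z_r+1=k].$$

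A sum of $m-1$ independent Bernoulli variables with parameters in $[1/4,3/4]$ is unimodal, with largest atom at most $C/\sqrt m$. So $Z_r+1$ is within $C/\sqrt m$ of $Z$ in total variation. Integrating over $s$, the law of $Z$ is within $C/\sqrt m$ in $\ell_1$ of

$$k\mapsto\big(\Pr\nolimits_\gamma[Z\ge k]-\Pr\nolimits_{-\gamma}[Z\ge k]\big)/(\gamma m).$$

Let $Z'$ be the count under $y'$. For each fixed $s$,

$$\sum_k\big|\Pr\nolimits_s[Z\ge k]-\Pr\nolimits_s[Z'\ge k]\big|\le E|Z-Z'|\le\sqrt m+\tfrac12\Big|\sum_{r\in S}(y_r-y_r')\Big|.$$

Take the expectation over $S$ and use (1). □

PROOF OF THEOREM 5.1. Assume $D(f)>0$; otherwise independent uniform labels already give $\mathrm{Reg}\ge0$. Put $\epsilon=\mathrm{Reg}+\gamma$, and for a constant sequence $a$ put $\bar Q(a)=\operatorname{avg}_tQ_t(a)$. Comparison with the constant models gives, for all $y$ and $a$,

$$\operatorname{avg}_tQ_t(y)y_t\le\epsilon,\qquad \bar Q(a)a+a^-\le\epsilon. \tag{9}$$

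Take $y$ from Theorem 5.2. Since $f$ is non-increasing, $|x_t-x_{t-1}|\le f(0)\le1/n$. By Lemma 5.1, replacing $y$ in $Q_t$ by the constant sequence $x_t$ costs at most $Cn^{-1/4}+o(1)$ as $t\to\infty$. Stationarity and (9) now give

$$\epsilon\ge E[\bar Q(x_0)y_0]-Cn^{-1/4}-o(1).$$

Moreover, $\alpha\bar Q(x_0)y_0\ge-\beta\bar Q(x_0)x_0\ge\beta(x_0^--\epsilon)$. Combining the two inequalities,

$$\epsilon\ge\beta E[x_0^-]-Cn^{-1/4}-o(1).$$

Since $\beta\ge1/2$, the theorem follows. □

### 5.2 Inverting the Bias

We turn to Theorem 5.2, in which $\alpha\le1/2$. We will prescribe $\alpha y+\beta f*y$ and solve for $y$. This needs a bound on the inverse that is uniform in $f$. The second half of the next proof is Beurling's contraction argument [4]. The indices $I,J$ range over $1,2,4,\dots$.

**LEMMA 5.2.** *The coefficients of $\hat g=1/(\alpha+\beta\hat f)$ satisfy $1\le M:=\|g\|_1\le C\alpha^{-4}$.*

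PROOF. The law $f$ is a mixture of uniform laws on sets $\{0,\dots,L-1\}$. For $0<\theta\le\pi$,

$$\frac{e^{i\theta/2}}L\sum_{a<L}e^{ia\theta}=\frac{\sin L\theta+i(1-\cos L\theta)}{2L\sin(\theta/2)} .$$

If the real part is negative, then $L\theta>\pi$ and the denominator exceeds 2. Since $\sin^2\le2(1-\cos)$, this number always lies in the closed convex set $\{\xi_1+i\xi_2:\xi_2\ge(\xi_1^-)^2\}$. Hence so does $e^{i\theta/2}\hat f(e^{i\theta})=\xi_1+i\xi_2$.

Consider $\alpha e^{i\theta/2}+\beta(\xi_1+i\xi_2)$. There are three cases.

- If $\theta\ge\pi/2$, its imaginary part is at least $\alpha/\sqrt2$.
- If $\theta<\pi/2$ and $\xi_1\ge-\alpha/2$, its real part is at least $\alpha/5$.
- Otherwise, its imaginary part is at least $\alpha^2/8$.

By conjugation and continuity, $|\alpha+\beta\hat f|\ge\alpha^2/8$ on the unit circle. There are no zeros inside the circle, because $(1-\zeta)(\alpha+\beta\hat f(\zeta))$ has a positive constant term and non-positive remaining coefficients of the same total magnitude.

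On the circle, increments of $\hat g$ are thus at most $64\alpha^{-4}$ times those of $\hat f$. Parseval's identity for a rotation by $1/J$ gives

$$\sum_ag(a)^2|e^{ia/J}-1|^2\le C\alpha^{-8}\sum_af(a)^2\min(1,a/J)^2 .$$

Apply Cauchy–Schwarz on $[J,2J)$, and split the right side into dyadic blocks:

$$\sum_{J\le a<2J}|g(a)|\le C\alpha^{-4}\sum_IIf(I)\min\big(\sqrt{I/J},\sqrt{J/I}\big).$$

Sum over $J$, using $\sum_IIf(I)\le2$ and $|g(0)|\le1/\alpha$. Finally, $M\ge\hat g(1)=1$. □

Put $w=f*g$. Then $\sum_aw(a)=1$, $\|w\|_1\le M$ and $w(0)>0$. Let $N=\sum_aw(a)^-$.

**LEMMA 5.3.** $N\ge\alpha^2$.

PROOF. Let $w'$ be the normalized positive part of $w$, so that $\|w-w'\|_1\le2N$. Let $u$ be the renewal law with $\hat u=\alpha/(1-\beta\hat w')$. The identity $\hat f=\hat w(\alpha+\beta\hat f)$ rearranges to

$$\hat f=\hat w'\hat u+\alpha^{-1}\hat u\,(\hat w-\hat w')(\alpha+\beta\hat f).$$

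Also $\hat u=\alpha+\beta\hat w'\hat u$, so $\|u-w'*u\|_1\le2\alpha$. Therefore $4\alpha=D(f)\le2\alpha+2N/\alpha$. □

### 5.3 Locating a Time Scale

The negative mass might be spread thinly over many scales, which would make it hard to exploit. The next lemma rules this out. Let $N_J=\sum_{J\le a<2J}w(a)^-$.

**LEMMA 5.4.** *We have $\sum_J\sqrt{N_J}\le20M\sqrt\alpha$. Moreover, for every $J$,*

$$\sum_{a\ge J}|w(a+1)-w(a)|\le2M^2/J. \tag{10}$$

PROOF. Put $B=g*g$, so that $\|B\|_1\le M^2$. Let $\chi(a)=af(a)$, with $\chi(a)=0$ for $a<0$. Differentiating $\hat w=\hat f/(\alpha+\beta\hat f)$ gives

$$a\,w(a)=\alpha\sum_{b\ge0}B(b)\chi(a-b). \tag{11}$$

The sum $\sum_bB(b)e^{-b/J}=\hat g(e^{-1/J})^2$ is non-negative. Subtracting $\alpha\chi(a)$ times this sum from (11) can only decrease it. Hence

$$N_J\le\alpha\sum_{b\ge1}|B(b)|\,E_J(b),\qquad E_J(b)=\frac1J\sum_{J\le a<2J}\big|\chi(a-b)-\chi(a)e^{-b/J}\big| .$$

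Let $m_J=J^{-1}\sum_{a<2J}\chi(a)$. Then $\sum_Jm_J\le4$, and monotonicity gives $Jf(\lceil J/2\rceil)\le8m_J$.

For $b\le J/2$, use

$$|\chi(a-b)-\chi(a)|\le2J\big(f(a-b)-f(a)\big)+bf(a).$$

The sum of the right side over the block is at most $3bJf(\lceil J/2\rceil)\le24bm_J$. The factor $e^{-b/J}$ contributes at most a further $bm_J$.

For $b>J/2$, we have $E_J(b)\le m_J(\mathbf 1[b<2J]+e^{-b/J})$. In both cases,

$$E_J(b)\le25\,m_J\min(b/J,J/b).$$

Thus $N_J\le25\alpha m_JB_J$, where $B_J=\sum_{b\ge1}|B(b)|\min(b/J,J/b)$ and $\sum_JB_J\le4M^2$. Cauchy–Schwarz gives the first claim.

For the second, $\chi$ has total variation at most $\sum_a\big[a(f(a)-f(a+1))+f(a+1)\big]\le2$. By (11), the sequence $aw(a)$ has total variation at most $2\alpha M^2$. Therefore

$$\sum_aa\,|w(a+1)-w(a)|\le2\alpha M^2+M\le2M^2 .\quad\square$$

### 5.4 Constructing the Stream

PROOF OF THEOREM 5.2. Choose $J$ to maximize $N_J$, and call the maximum $N_*$. Lemmas 5.3 and 5.4 give $\alpha^2\le N\le20M\sqrt{\alpha N_*}$. Hence

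$$\alpha^3/(400M^2)\le N_*\le M .$$

Let $\Omega=\{a\in[J,2J):w(a)<0\}$. By (10),

$$\sum_{a\in\Omega}w(a+i)\le-N_*/2\qquad\text{for integers }0\le i\le N_*J/(4M^2). \tag{12}$$

Mark each integer independently with probability $\pi=N_*/(4MJ)$. Set $v_t=1$ if $t+a$ is marked for some $a\in\Omega$, and $v_t=0$ otherwise. Define $y=g*v/(4M)$. This sequence is stationary and bounded by $1/4$, and

$$\alpha y+\beta x=v/(4M)\ge0,\qquad x=w*v/(4M).$$

For $i$ as in (12), let $\mathcal E_i$ be the event that $-i$ is the last marked integer at or before $0$. These events are disjoint, and there are at least $N_*J/(4M^2)$ of them. Each has probability at least $\pi/2$, since $i\le J$ and $J\pi\le1/4$.

Given $\mathcal E_i$, we have $v_{-a}=1$ for all $a\in\Omega+i$. Any other $v_{-a}$ equals 1 with conditional probability at most $J\pi$. Thus

$$E[(w*v)_0\mid\mathcal E_i]\le-N_*/2+MJ\pi=-N_*/4 .$$

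Apply Jensen's inequality on each event and sum:

$$E[x_0^-]\ge\frac1{4M}\cdot\frac{N_*J}{4M^2}\cdot\frac\pi2\cdot\frac{N_*}4=\frac{N_*^3}{512M^4}\ge\frac{c\alpha^9}{M^{10}} .$$

Lemma 5.2 bounds this below by $c\alpha^{49}$. □

Theorem 5.1, Theorem 3.2 and the bound (2) together give a transfer principle.

**COROLLARY 5.1.** *In the age-based case, suppose that some sampler and black-box learner achieve long-run regret $\epsilon$ on the bit problem. Put $\epsilon'=(\epsilon+n^{-1/4})^{1/98}$. With the same $f$ and $n$, black-box learners achieve long-run regret at most $C\epsilon'$ on every convex problem under any sampler. Under the independent sampler, they achieve at most $C\sqrt d\,\epsilon'$ on every class of Littlestone dimension $d$.*

## 6. APPLICATION TO COMMON BIAS FUNCTIONS

**Forward decay.** Let $f(r,t)$ be proportional to a positive non-decreasing weight $g(r)$, as in [10]. Let $R(t)=\sum_{r\le t}g(r)/g(t)$, which is the maximum reservoir requirement of [1]. Row $t$ of $P^{-1}$ has $R(t)$ on the diagonal and $1-R(t)\le0$ to its left. Column $t<T$ sums to $R(t)(1-g(t)/g(t+1))\ge0$. By Observation 2.1, $\Delta=\Delta_1=0$.

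This covers unbiased and exponential sampling. Vitter's reservoir is a uniform subset, so it satisfies Definition 2.1. Aggarwal's algorithms write each arrival, with probability $n\lambda\le1$, into a uniformly chosen one of $n$ cells. Then $p(r,t)=n\lambda(1-\lambda)^{t-r}$, and two points $r<s$ are both present with probability

$$(n\lambda)^2(1-\lambda)^{s-r-1}(1-1/n)(1-2\lambda)^{t-s}\le p(r,t)\,p(s,t).$$

Theorem 3.1 therefore gives regret $O(\sqrt\nu)$ for these algorithms on every convex problem.

**Log-convex decay.** Kaluza's theorem [15] states that if $f$ is positive and log-convex, then $f(0)/\hat f(\zeta)=1-\sum_{j\ge1} c_j\zeta^j$ with $c_j\ge0$. If $f$ is also non-increasing, then $\hat f$ is positive and finite on $(0,1)$, so $\sum c_j\le1$. Thus $\Delta=\Delta_1=0$ for $f(t-r)$. This includes mixtures of exponentials, and $(1+a/L)^{-s}$ for all $L,s>0$, whether summable or not.

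**Decay faster than exponential.** The tail $\bar u(a)=\sum_{b\ge a}u(b)$ of a renewal law satisfies $\bar u(a+b)\ge\bar u(a)\bar u(b)$, because the stopped walk starts afresh once it reaches $a$ (see [7]). The tails of $f$ and $u$ differ by at most $\|f-u\|_1/2$. Hence

$$D(f)\ge\tfrac23\max_{a,b}\big(\bar f(a)\bar f(b)-\bar f(a+b)\big).$$

A sliding window of even length has $D\ge1/6$, which recovers the failure shown in [17]. For large $L$, linear decay $(1-a/L)_+$ has $D>0.05$, by taking $a=b\approx L/3$. Gaussian decay $e^{-a^2/2L^2}$ has $D>0.04$, by taking $a=b\approx L/2$. In each case, once $n$ exceeds an absolute constant, every black-box learner has long-run regret bounded below by a positive constant.

**A growing window.** Let row $t$ of $P$ be uniform on $(t/2,t]$. Take $T=9k$ with $k$ even, $K=\{0,1\}$ and $\alpha=1/2$. Set $z_t=1$ up to time $4k$, and $z_t=-1/4$ on $(4k,5k]$. Afterwards, let $z_t$ be the least non-negative value with $z_t+x_t\ge0$, so that $z_t=x_t^-$. Then $v\ge0$ throughout.

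If $\sum_tx_t^-\le k/20$, each window ending in $(8k,9k]$ has sum at most $-k/8+k/20$, so $x_t\le-3/200$ there. In either case $\operatorname{avg}_tx_t^-\ge1/600$. By (7), every learner has $\max(\mathrm{Reg},\mathrm{Fit})\ge1/1200-10\nu$, even though the window grows without bound.

## 7. CONCLUSIONS AND SUMMARY

Memory-less bias was introduced because it is easy to maintain. A generalization of it, a Markov chain stopped at a memory-less time, also governs when retraining is reliable. For arbitrary bias functions and linear losses, the distance from this class determines the attainable combination of regret and training fit, up to polynomial changes and sampling terms. For non-increasing summable functions of age, the prediction of one bit already decides the question.

The exponents in our upper and lower bounds do not match, and the exponent 49 gives uniformity rather than useful numerical estimates. We do not know whether one bit suffices for general $f(r,t)$. Data-dependent samplers and streams that react to the reservoir lie outside our model. The black-box lower bounds also do not apply to learners that reweight points by their timestamps.
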